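\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\viol}{\mathrm{viol}}

\title{When local estimates of a Gibbs state stop controlling\\ the quantum $W_1$ distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The local quantum $W_1$ distance of [De Palma, Klein and Pastorello, arXiv:2309.08426] is equivalent to the quantum $W_1$ distance on the Gibbs states of Hamiltonians with bounded local norm, provided that these states satisfy a transportation-cost inequality.
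We prove that this hypothesis cannot be removed at any finite temperature if the penalty that the local norm assigns to $k$-qubit terms is $o(\sqrt{k})$.
For Hamiltonians made of Pauli terms of weight at most $k$, with at most five terms per qubit and $k$ large, we determine up to a constant factor where the equivalence breaks down.
If the coefficients are at most $1/(1500\sqrt{k})$, the two distances are linearly equivalent, and $O(\log n)$ classical shadows suffice to estimate the $n$-qubit state in the quantum $W_1$ distance.
If they can reach $A/\sqrt{k}$, with $A$ an absolute constant, the two distances can be $O(\sqrt{n})$ and $\Omega(n)$, and every protocol needs $\Omega(n)$ copies.
For bounded penalties and unrestricted terms, the lower bound becomes exponential in $n$.
\end{abstract}

\section{Introduction}
Classical shadows determine all the few-qubit marginals of an unknown state of $n$ qubits from $O(\log n)$ copies \cite{HKP}.
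De Palma, Klein and Pastorello \cite{DKP} expressed this guarantee as convergence in a metric, the local quantum $W_1$ distance.
This distance is dual to a local norm on observables, in which a term acting on $k$ qubits is weighted by a penalty $c_k$.
It can be much smaller than the quantum $W_1$ distance of \cite{DMTL}, which controls all the Lipschitz observables.

Ref.\ \cite{DKP} proves that the two distances are nevertheless equivalent, with a quadratic loss, on Gibbs states that meet two requirements: the Hamiltonians have local norm at most $M$, and the states satisfy a transportation-cost inequality.
The first requirement can be read off the Hamiltonian, while the second is a global property of the state.
Since transportation-cost inequalities are expected at high temperature, it is natural to hope that the second requirement is superfluous when $M$ is small.

In this paper we show that it is not, for any $M>0$, if $c_k=o(\sqrt{k})$.
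Our examples are sums of Pauli operators of weight at most $k$, with at most five terms on each qubit and with coefficients $O(1/\sqrt{k})$, where $k$ is any sufficiently large constant.
Their Gibbs states are at local quantum $W_1$ distance $O(\sqrt{n})$ and at quantum $W_1$ distance $\Omega(n)$ from each other.
Estimating them with a small constant $W_1$ error per qubit takes $\Omega(n)$ copies, even with collective measurements.
The construction uses anticommutation to impose the parity checks of a good error-correcting code, so that the Gibbs state splits into exponentially many distant phases.

Within this class of Hamiltonians, the scale $1/\sqrt{k}$ cannot be lowered.
We prove that if the coefficients are at most a small multiple of $1/\sqrt{k}$, the equivalence holds without any further hypothesis and without the quadratic loss.
The number of copies needed for $W_1$ tomography therefore passes from $O(\log n)$ to $\Omega(n)$ when the coefficients grow by a factor that does not depend on $k$.

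The closest earlier result is due to Putterman, Zlokapa and Cotler \cite{PZC}.
They show that $k$-local Pauli Hamiltonians of bounded strength can have a non-analytic free energy at inverse temperature of order $1/\sqrt{k}$, and that this order is optimal; see also \cite{HS}.
Thus the existence of a phase transition at this scale is not new.
However, neither side of our dichotomy follows from the behavior of the free energy.
A transition may only produce phases that a local order parameter tells apart, and the absence of zeros for local Hamiltonians does not by itself control arbitrary Lipschitz observables.

Finally, we consider bounded penalties, which include the choice $c_k=1$ associated with the quantum Wasserstein generative adversarial network of \cite{Kiani}.
In this case every ball of the local norm contains two Hamiltonians whose Gibbs states agree exactly on all the regions of up to $\Omega(n)$ qubits and are at quantum $W_1$ distance $\Omega(n)$.
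Moreover, $W_1$ tomography on the ball takes exponentially many copies.

Section \ref{sec:dist} recalls the two distances and the equivalence proved in \cite{DKP}.
Section \ref{sec:constr} builds the basic Hamiltonian, and Section \ref{sec:fail} derives the separation and the lower bound.
Section \ref{sec:below} proves the converse, Section \ref{sec:flat} treats bounded penalties, and Section \ref{sec:concl} lists what remains open.
Appendix \ref{app:rel} discusses related work and the origin of our tools, and Appendix \ref{app:lem} proves two auxiliary lemmas.

\section{The quantum $W_1$ distance and its local variant}\label{sec:dist}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$.
For $\Lambda\subseteq[n]$, the set $\mathcal{O}_\Lambda$ contains the self-adjoint operators acting on the qubits in $\Lambda$, and $\Delta_\Lambda=\Tr_{\Lambda^c}\Delta$.
A Pauli operator is a tensor product of matrices in $\{\Id,X,Y,Z\}$.
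We write $P\ni x$ if the factor of $P$ on the qubit $x$ is not the identity, and the weight of $P$ is the number of such qubits.
The Gibbs state of $H$ is $\omega_H=e^{-H}/\Tr\,e^{-H}$, with the inverse temperature absorbed in $H$.
The quantum relative entropy is $S(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$.

\subsection{The two distances}
We fix penalties $1=c_1\le c_2\le\ldots$ that do not depend on $n$.

\begin{defn}[\cite{DMTL,DKP}]
The quantum Lipschitz constant and the local norm of $O\in\mathcal{O}_{[n]}$ are
\begin{align}
\|O\|_L&=2\max_{x\in[n]}\ \min_{O'\in\mathcal{O}_{[n]\setminus\{x\}}}\|O-O'\|_\infty\,,\\
\|O\|_\loc&=2\min\Big\{\max_{x\in[n]}\sum_{\Lambda\ni x}c_{|\Lambda|}\|O^{(\Lambda)}\|_\infty\;:\;O=\sum_{\Lambda}O^{(\Lambda)},\ O^{(\Lambda)}\in\mathcal{O}_\Lambda\Big\}\,.
\end{align}
For a traceless $\Delta\in\mathcal{O}_{[n]}$, the norms $\|\Delta\|_{W_1}$ and $\|\Delta\|_{W_1\loc}$ are the maxima of $\Tr[\Delta\,O]$ over $\|O\|_L\le1$ and over $\|O\|_\loc\le1$, respectively.
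\end{defn}

\begin{prop}[{\cite[Propositions 2.5 and 2.6]{DKP}}]
We have $\|\Delta\|_{W_1\loc}\le\|\Delta\|_{W_1}$ and
\begin{equation}\label{eq:UB}
\|\Delta\|_{W_1\loc}\le n\max_{\Lambda\ne\emptyset}\frac{\|\Delta_\Lambda\|_1}{2\,|\Lambda|\,c_{|\Lambda|}}\,.
\end{equation}
\end{prop}

\subsection{Gibbs states}
The following is the result whose limits we study.

\begin{prop}[{\cite[Proposition 5.1]{DKP}}]\label{prop:DKP}
Let $\|H\|_\loc,\|K\|_\loc\le M$, and assume that both $\omega=\omega_H$ and $\omega=\omega_K$ satisfy
\begin{equation}\label{eq:TC}
\|\rho-\omega\|_{W_1}^2\le\frac{n\,C_{\mathrm{TC}}}{2}\,S(\rho\|\omega)\qquad\text{for every state }\rho\,.
\end{equation}
Then $\|\omega_H-\omega_K\|_{W_1}^2\le\frac12\,n\,M\,C_{\mathrm{TC}}\,\|\omega_H-\omega_K\|_{W_1\loc}$.
\end{prop}

\begin{defn}
The family $\mathcal{F}_n(k,D,g)$ consists of the $n$-qubit Hamiltonians $H=\sum_Ph_PP$ whose terms are Pauli operators of weight between $1$ and $k$, with $|h_P|\le g$ and with at most $D$ nonzero terms acting on each qubit.
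\end{defn}

No geometry is assumed, and different members of the family may have different terms.
Every member satisfies
\begin{equation}\label{eq:norm}
\|H\|_\loc\le2\,D\,g\,c_k\,.
\end{equation}

\section{A Hamiltonian with exponentially many phases}\label{sec:constr}
In this section we encode a classical code in the anticommutation relations of a set of Pauli operators.
We then prove that their Gibbs state satisfies almost all the parity checks.

\subsection{The code}
\begin{prop}[\cite{SS}]\label{prop:code}
There is an absolute constant $\delta>0$ with the following property.
For every sufficiently large even $m$ there is a list $\mathcal{C}$ of $m/2$ nonempty subsets of $[m]$, called checks, such that each check has at most $10$ elements, each $i\in[m]$ lies in at most $5$ checks, and each $S\subseteq[m]$ with $|S|\le\delta m$ meets at least $|S|$ checks in exactly one element.
\end{prop}

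This is the standard expansion of a random $(5,10)$-biregular graph: every small set $S$ has at least $3|S|$ neighbors, and hence at least $|S|$ unique neighbors.

We multiply strings in $\{\pm1\}^m$ entrywise.
Let $\viol(s)$ be the number of checks $C$ with $\prod_{i\in C}s_i=-1$.
The code $\Gamma=\{\gamma:\viol(\gamma)=0\}$ is a group of order $2^r$ with $r\ge m/2$.
We fix a set $I\subseteq[m]$ of size $r$ such that the restriction $\Gamma\to\{\pm1\}^I$ is a bijection.
For $B\subseteq[m]$, let $\Gamma_B$ be the subgroup of the codewords that equal $1$ on $B$.

We set $\eta=\min\{\delta/4,\,1/200\}$ and call $s$ \emph{good} if $\viol(s)\le\eta m$.
If $s$ and $s'$ are good, then $\viol(ss')\le2\eta m$.
By Proposition \ref{prop:code}, their Hamming distance is either at most $2\eta m$ or larger than $\delta m$.
Since $4\eta\le\delta$, the first alternative is an equivalence relation on the good strings, and we call its classes \emph{clusters}.

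Every codeword $\gamma\ne1$ has more than $\delta m$ entries equal to $-1$, so $\Gamma$ acts freely on the clusters.
We can therefore choose a representative in each cluster such that, if $\bar s$ denotes the representative of the cluster of $s$,
\begin{equation}\label{eq:rep}
\overline{\gamma s}=\gamma\,\bar s\qquad\forall\,\gamma\in\Gamma\,.
\end{equation}

\subsection{The Hamiltonian}
We first define a graph with vertex set $V$ and vertex weights $\nu_v$.
\begin{itemize}
\item Each $i\in[m]$ contributes a path on four vertices
\begin{equation}
(i,+)'\;\text{---}\;(i,-)\;\text{---}\;(i,+)\;\text{---}\;(i,-)'\,.
\end{equation}
The two inner vertices have weight $2$, and the two endpoints have weight $1$.
\item Each check $C$ contributes a vertex $(C,\alpha)$ of weight $1$ for every $\alpha\in\{\pm1\}^C$ with $\prod_i\alpha_i=1$.
These vertices form a clique, and $(C,\alpha)$ is also adjacent to $(i,-\alpha_i)$ for every $i\in C$.
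\end{itemize}
We have $|V|\le260\,m$, and the degrees are bounded by an absolute constant $d_0$.
The vertices $(i,+)$, $(i,+)'$ and $(C,(1,\ldots,1))$ form an independent set of total weight $\nu_\star=7m/2$.

Let $\beta\ge2$ be an absolute constant, which will be fixed in Proposition \ref{prop:order}.
Let $L\ge\beta^4$ be an integer, and let $g=\beta/\sqrt{L}$.
We replace each vertex $v$ with $\nu_vL$ \emph{twins} $(v,j)$, where $j\in[\nu_vL]$, and we declare $(v,j)$ and $(v',j')$ adjacent if $v$ and $v'$ are.
The system has one qubit for each edge of this enlarged graph, one private qubit for each twin, and one spare qubit for each $i\in[m]$.
Further idle qubits may be added.

We orient the edges arbitrarily.
The Pauli operator $P_{v,j}$ acts as $X$ on the edges leaving $(v,j)$, as $Z$ on the edges entering it, and as $Z$ on its private qubit.
Its weight is at most $1+2d_0L$, and two such operators anticommute exactly when their twins are adjacent.
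We define
\begin{equation}\label{eq:H}
H=-g\sum_{v\in V}\sum_{j\in[\nu_vL]}P_{v,j}\,,\qquad\omega=\omega_H\,.
\end{equation}
At most two terms act on each qubit.

Let $z_{v,j}=P_{v,1}P_{v,j}$ for $j\ge2$, and let $Z_i$ be the Pauli matrix $Z$ on the $i$-th spare qubit.
These operators commute with each other and with every term of $H$.
Because of the private qubits, every nonempty product of them is traceless, so they are independent uniform signs in the maximally mixed state.
We identify them with the outcomes of their joint measurement, and $\mathbb{P}$ and $\E$ refer to this measurement on $\omega$.
We will need the following functions of the outcomes:
\begin{gather}
T_v=\Big|\sum_jP_{v,j}\Big|=\Big|1+\sum_{j\ge2}z_{v,j}\Big|\,,\qquad
y_v=\frac{g\,T_v}{\nu_v(1+\beta^2)}\,,\qquad u_i=y_{(i,+)}^2-y_{(i,-)}^2\,,\\
s_i=\mathrm{sign}\Big(T_{(i,+)}-T_{(i,-)}+\frac{Z_i}{2}\Big)\,,\qquad
t_i=\frac{z_{(i,+),2}-z_{(i,-),2}}{2}\,.
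\end{gather}
The string $s\in\{\pm1\}^m$ identifies the phase, and the spare qubits only break ties.
The observable $t_i\in\{0,\pm1\}$ is a noisy version of $s_i$ that acts on only $O(L)$ qubits.

\subsection{Properties of the Gibbs state}
\begin{lem}\label{lem:sym}
The following properties hold.
\begin{enumerate}
\item For each $\gamma\in\Gamma$ there is a unitary $U_\gamma$ such that conjugation by $U_\gamma$ fixes $H$ and maps $(s,t)$ to $(\gamma s,\gamma t)$.
\item For each region $\Lambda$ there is $B\subseteq[m]$ with $|B|\le10|\Lambda|$ such that $U_\gamma$ commutes with $\mathcal{O}_\Lambda$ for all $\gamma\in\Gamma_B$.
\item Given all the $T_v$ and $Z_i$, the variables $t_i$ are independent with means $\kappa\,u_i$, where
\begin{equation}
\kappa=\frac{(1+\beta^2)^2}{\beta^2\,(2L-1)}\le\frac12\,.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Every automorphism of the enlarged graph is implemented on the operators $P_{v,j}$ by a unitary: permute the qubits accordingly, and apply a Hadamard gate wherever an orientation is reversed.

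A codeword $\gamma$ defines the automorphism $(i,b)\mapsto(i,\gamma_ib)$, $(i,b)'\mapsto(i,\gamma_ib)'$, $(C,\alpha)\mapsto(C,\gamma|_C\,\alpha)$, with the twin indices unchanged.
Let $U_\gamma$ implement it and also flip the spare qubits with $\gamma_i=-1$.
This proves the first item.
Each qubit that is not idle belongs to a bit $i$, to a check $C$, or to an edge between $C$ and one of its bits.
It is left untouched if $\gamma$ equals $1$ on $i$, or on $C$ in the last two cases.
This proves the second item.

The outcomes at a vertex $v$ are the pairwise products of a vector in $\{\pm1\}^{\nu_vL}$, which is defined up to a global sign.
The permutations of the twins of $v$ are symmetries of $H$, and they act transitively on the outcomes with a given $T_v$.
Conditionally, the outcomes at different vertices are therefore independent and uniform.
For $\nu_v=2$, the conditional mean of $z_{v,2}$ is $(T_v^2-2L)/(2L(2L-1))$, and $T_v^2=4L(1+\beta^2)^2y_v^2/\beta^2$.
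This gives the third item.
\end{proof}

\begin{lem}\label{lem:lip}
Let $f$ map the clusters to $[-1,1]$.
There is an observable $O_f$, which is a function of $s$ and equals $f$ of the cluster of $s$ whenever $s$ is good, such that $\|O_f\|_\infty\le1$ and $\|O_f\|_L\le2/(\delta m)$.
\end{lem}

\begin{proof}
On the good strings, $f$ is $2/(\delta m)$-Lipschitz for the Hamming distance.
We extend it to $\{\pm1\}^m$ with the same constant, truncate it to $[-1,1]$, and evaluate it at $s$.
Vertices of different paths are not adjacent, so each qubit $x$ is in the support of at most one $s_i$.
Averaging the function over its $i$-th argument gives an observable that does not act on $x$ and is within $1/(\delta m)$ of $O_f$.
\end{proof}

The next proposition is the core of the construction.

\begin{prop}\label{prop:order}
If the absolute constant $\beta$ is large enough, then for every $L\ge\beta^4$
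\begin{equation}
\mathbb{P}\Big[s\text{ is good and }\sum_{i\in[m]}|u_i-s_i|\le\eta m\Big]\ge1-e^{-m}\,.
\end{equation}
\end{prop}

\begin{proof}
For a unit vector $\psi$ let $a_v=|\langle\psi|P_{v,1}|\psi\rangle|$, and define
\begin{equation}\label{eq:E}
\mathcal{E}(y)=\min_\psi\Big\{\nu_\star-\sum_v\nu_va_v^2+\sum_v\nu_v(y_v-a_v)^2\Big\}\,.
\end{equation}
We show first that a small value of $\mathcal{E}$ implies the event in the statement, and then that $\mathcal{E}$ is small with high probability.

Let $\psi$ attain the minimum.
Let $d_i$ be the sum of $1-a_v^2-a_{v'}^2$ over the three edges $\{v,v'\}$ of the $i$-th path, and let $d_C=1-\sum_\alpha a_{(C,\alpha)}^2$.
These numbers are nonnegative by Lemma \ref{lem:path}, and they add up to $\nu_\star-\sum_v\nu_va_v^2$.
Setting $e_i=d_i+\sum_{b=\pm}(y_{(i,b)}-a_{(i,b)})^2$, we get
\begin{equation}
\sum_ie_i+\sum_Cd_C\le\mathcal{E}\,.
\end{equation}
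By Lemma \ref{lem:path}, if $d_i$ is small then $(a_{(i,+)},a_{(i,-)})$ is close to $(1,0)$ or to $(0,1)$.
Moreover, $y_{(i,s_i)}\ge y_{(i,-s_i)}$.
Hence there is an absolute constant $\eta_0>0$ such that
\begin{equation}\label{eq:rigid}
e_i\le\eta_0\quad\Longrightarrow\quad a_{(i,s_i)}^2>1-2^{-10}\quad\text{and}\quad|u_i-s_i|\le\frac\eta2\,.
\end{equation}

Suppose that $d_C\le1/2$ and that $e_i\le\eta_0$ for all $i\in C$.
The clique of $C$ has at most $2^9$ vertices, so $a_{(C,\alpha)}^2\ge2^{-10}$ for some $\alpha$.
Adjacent vertices satisfy $a_v^2+a_{v'}^2\le1$, so by \eqref{eq:rigid} the vertex $(C,\alpha)$ is not adjacent to any $(i,s_i)$.
This means that $s|_C=\alpha$, and the check is satisfied.
Since $|u_i-s_i|\le1+(1+\sqrt{e_i})^2\le3+2e_i$ for every $i$, we obtain
\begin{equation}
\viol(s)\le\Big(2+\frac5{\eta_0}\Big)\mathcal{E}\,,\qquad
\sum_i|u_i-s_i|\le\frac{\eta m}{2}+\Big(2+\frac3{\eta_0}\Big)\mathcal{E}\,.
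\end{equation}
The event in the statement therefore holds if $\mathcal{E}\le\eta_1m$, where $\eta_1>0$ is an absolute constant that does not depend on $\beta$ or $L$.

On a joint eigenspace of the $z_{v,j}$, the operator $-H$ equals $\sum_v\pm g\,T_vP_{v,1}$.
By \eqref{eq:E}, its expectation on any unit vector of this eigenspace is at most
\begin{equation}\label{eq:top}
(1+\beta^2)\sum_v\nu_vy_va_v\le\frac{1+\beta^2}{2}\Big(\nu_\star+\sum_v\nu_vy_v^2-\mathcal{E}(y)\Big)\,.
\end{equation}
In the maximally mixed state, the $T_v$ are independent and are distributed as the absolute value of a sum of $\nu_vL$ uniform signs.
Comparing moments with a Gaussian shows that $\exp(\lambda T_v^2/(2\nu_vL))$ then has mean at most $(1-\lambda)^{-1/2}$ for $0\le\lambda<1$.
For $\lambda=\beta^2/(1+\beta^2)$, the exponent equals $(1+\beta^2)\nu_vy_v^2/2$.
Thus \eqref{eq:top} gives
\begin{equation}\label{eq:num}
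2^{-n}\,\Tr\Big[e^{-H}\,e^{(1+\beta^2)\mathcal{E}/2}\Big]\le e^{(1+\beta^2)\nu_\star/2}\,(1+\beta^2)^{|V|/2}\,.
\end{equation}

The partition function is convex in the coefficients of $H$.
It is also even in each of them, as one sees by conjugating with $X$ on the private qubit.
Hence it does not increase if we keep only the twins of the independent set of weight $\nu_\star$.
These terms act on disjoint qubits, so
\begin{equation}\label{eq:den}
2^{-n}\,\Tr\,e^{-H}\ge(\cosh g)^{L\nu_\star}\ge e^{(\beta^2-1)\nu_\star/2}\,,
\end{equation}
where we used $\ln\cosh g\ge g^2/2-g^4/12$ and $L\ge\beta^4$.
Dividing \eqref{eq:num} by \eqref{eq:den} and applying Markov's inequality, we find
\begin{equation}
\mathbb{P}[\mathcal{E}>\eta_1m]\le\exp\Big(m\Big[\frac72+130\ln(1+\beta^2)-\frac{\eta_1}{2}(1+\beta^2)\Big]\Big)\,.
\end{equation}
This is at most $e^{-m}$ for $\beta$ large enough.
\end{proof}

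\section{Failure of the equivalence}\label{sec:fail}
We now perturb $H$ by terms of size $O(1/\sqrt{n})$.
The perturbation barely changes the few-qubit marginals, but it moves a constant amount of probability between distant phases.

\begin{thm}\label{thm:main}
There are absolute constants $A$ and $k_0$ such that, for every $k\ge k_0$, there is $\epsilon>0$ with the following property.
For all sufficiently large $n$, the family $\mathcal{F}_n(k,5,A/\sqrt{k})$ contains a set of at least $e^{\epsilon n}$ Hamiltonians, all built from the same Pauli operators, such that:
\begin{enumerate}
\item Any two distinct members $K,K'$ of the set satisfy, for every choice of the penalties,
\begin{equation}
\|\omega_K-\omega_{K'}\|_{W_1\loc}\le\frac{\sqrt n}{\epsilon}\,,\qquad\|\omega_K-\omega_{K'}\|_{W_1}\ge\epsilon\,n\,.
\end{equation}
\item Any protocol that estimates each of these Gibbs states with quantum $W_1$ error less than $\epsilon n/2$, with probability at least $2/3$, uses at least $\epsilon n$ copies. Collective measurements are allowed.
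\end{enumerate}
\end{thm}

\begin{proof}
We take $L=\lfloor(k-4)/(8d_0)\rfloor$.
For $k_0$ large enough we have $L\ge\beta^4$ and $g\le A/\sqrt{k}$, with $A=4\beta\sqrt{d_0}$.
The construction uses $O(mL^2)$ qubits.
After adding idle qubits, we can therefore realize it on $n$ qubits with $m=\Theta(n)$, where the constants depend only on $k$.

\emph{The Hamiltonians.}
Let $\theta=1/\sqrt{r}$, and for $\xi\in\{\pm1\}^I$ define
\begin{equation}
F_\xi=\prod_{i\in I}(1+\theta\,\xi_i\,t_i)\,,\qquad H_\xi=H-\ln F_\xi\,.
\end{equation}
Write $z_\pm=z_{(i,\pm),2}$.
Up to an additive constant, which we drop, $\ln(1+\theta\xi_it_i)$ is a combination of the Pauli operators $z_+$, $z_-$ and $z_+z_-$ with coefficients $O(\theta)$.
Their weights are at most $4(1+2d_0L)\le k$, and those belonging to different $i$ have disjoint supports.
Hence $H_\xi\in\mathcal{F}_n(k,5,A/\sqrt{k})$ for large $n$.

The law of $t$ is invariant under $\Gamma$, and a uniform codeword is uniform on $I$.
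The monomials $t_S=\prod_{i\in S}t_i$ with $S\subseteq I$ are therefore orthogonal, and their second moments are at most $1$.
In particular, $\E F_\xi=1$ and $\E F_\xi^2\le(1+1/r)^r\le e$.
Since $F_\xi$ commutes with $H$, the Gibbs state of $H_\xi$ is $\omega_\xi=\omega F_\xi$, and
\begin{equation}\label{eq:ent}
S(\omega_\xi\|\omega)=\E[F_\xi\ln F_\xi]\le\ln\E F_\xi^2\le1\,.
\end{equation}

\emph{The local distance.}
Fix a region $\Lambda$, and let $B$ be given by Lemma \ref{lem:sym}.
Let $\mathcal{S}$ contain the sets $S\subseteq I$ such that $\prod_{i\in S}\gamma_i=1$ for all $\gamma\in\Gamma_B$.
This is a subspace of $\mathbb{F}_2^I$ whose size is the index of $\Gamma_B$, so its dimension $q$ is at most $\min\{r,10|\Lambda|\}$.
If $S\notin\mathcal{S}$, some $U_\gamma$ fixes $\omega$ and $\mathcal{O}_\Lambda$ and changes the sign of $t_S$, so that $(\omega\,t_S)_\Lambda=0$.
Expanding $F_\xi$ and applying the Cauchy--Schwarz inequality to the remaining terms, we get
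\begin{equation}
\|(\omega_\xi-\omega)_\Lambda\|_1^2\le\sum_{S\in\mathcal{S}\setminus\{\emptyset\}}r^{-|S|}\le\Big(1+\frac1r\Big)^q-1\le\frac{2q}{r}\le\frac{40\,|\Lambda|}{m}\,.
\end{equation}
The second inequality holds because $\mathcal{S}$ projects bijectively onto some set of $q$ coordinates.
Now \eqref{eq:UB} gives $\|\omega_\xi-\omega\|_{W_1\loc}\le n\sqrt{10/m}=O(\sqrt n)$.

\emph{The quantum $W_1$ distance.}
Let $O_\xi$ be the observable that Lemma \ref{lem:lip} associates with the function $\sin(\theta\sum_{i\in I}\xi_i\bar s_i)$.
We compute its expectation on $\omega_{\xi'}$.
The strings that are not good contribute $O(e^{-m/2})$, by Proposition \ref{prop:order} and $\E F_{\xi'}^2\le e$.
On the good strings, Lemma \ref{lem:sym} and \eqref{eq:rep} allow us to replace $(\bar s,t)$ with $(\gamma\bar s,\gamma t)$ and to average over $\gamma\in\Gamma$.
This turns $O_\xi F_{\xi'}$ into
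\begin{equation}
\mathrm{Im}\prod_{i\in I}\big(\cos\theta+\mathrm{i}\,\theta\sin\theta\;\xi_i\xi_i'\,\bar s_i\,t_i\big)=e^{-1/2}\sin R+O\Big(\frac1r\Big)\,,\qquad R=\frac1r\sum_{i\in I}\xi_i\xi_i'\,\bar s_i\,t_i\,.
\end{equation}
Given the $T_v$ and $Z_i$, the variable $R$ has mean $\frac\kappa r\sum_{i\in I}\xi_i\xi_i'\bar s_iu_i$ and variance at most $1/r$.
On the event of Proposition \ref{prop:order},
\begin{equation}
\sum_i|u_i-\bar s_i|\le\sum_i|u_i-s_i|+\sum_i|s_i-\bar s_i|\le5\eta m\le\frac{r}{20}\,.
\end{equation}
Therefore, uniformly in $\xi$ and $\xi'$,
\begin{equation}
\Big|\Tr[O_\xi\,\omega_{\xi'}]-e^{-1/2}\sin\frac{\kappa\,\xi\cdot\xi'}{r}\Big|\le\frac{\kappa}{20}+o(1)\,.
\end{equation}
Since $\kappa\le1/2$, we have $e^{-1/2}(\sin\kappa-\sin\frac\kappa2)\ge\kappa/4$.
If $\xi\cdot\xi'\le r/2$ and $n$ is large, it follows that
\begin{equation}
\Tr[O_\xi(\omega_\xi-\omega_{\xi'})]\ge\frac\kappa8\,,\qquad\|\omega_\xi-\omega_{\xi'}\|_{W_1}\ge\frac{\kappa\,\delta\,m}{16}\,.
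\end{equation}

Lemma \ref{lem:fano} provides at least $e^{r/8}$ strings $\xi$ with pairwise inner products at most $r/2$.
Together with \eqref{eq:ent}, it also shows that at least $r/12-\ln2$ copies are needed.
Both items hold for a sufficiently small $\epsilon$ that depends only on $k$.
\end{proof}

By \eqref{eq:norm}, these Hamiltonians have local norm at most $10Ac_k/\sqrt{k}$.
We obtain:

\begin{cor}\label{cor:ball}
Let $\liminf_{k\to\infty}c_k/\sqrt{k}=0$, and let $M>0$ be arbitrary.
Then there is $\epsilon>0$ such that, for all large $n$, both items of Theorem \ref{thm:main} hold for a set of Hamiltonians with local norm at most $M$.
For any other choice of the penalties, the same is true when $M$ is a sufficiently large constant.
\end{cor}

\begin{rem}
There is no conflict with Proposition \ref{prop:DKP}, which implies that these states can satisfy \eqref{eq:TC} with a common constant only if $C_{\mathrm{TC}}$ diverges with $n$.
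Corollary \ref{cor:ball} shows that without \eqref{eq:TC} no modulus of continuity survives: the local distance per qubit tends to zero, while the quantum $W_1$ distance per qubit does not.
\end{rem}

\section{Linear equivalence below the threshold}\label{sec:below}
In this section we prove that the coefficients in Theorem \ref{thm:main} have the smallest possible order.
The first step needs no bound on the number of terms.

\begin{prop}\label{prop:lipschitz}
Let $H=\sum_Ph_PP$ and $K=\sum_Ph'_PP$ be combinations of Pauli operators of weight between $1$ and $k$.
Assume that $\sum_{P\ni x}|h_P|\le J$ and $\sum_{P\ni x}|h'_P|\le J$ for every qubit $x$, where $0<J\le1/(6\sqrt{k})$.
Then
\begin{equation}
\|\omega_H-\omega_K\|_{W_1}\le\frac32\sum_P|h_P-h'_P|\,.
\end{equation}
\end{prop}

\begin{proof}
We call a coefficient vector admissible if it satisfies the assumptions.
A \emph{schedule} $h$ is a piecewise constant map from $[0,1]$ to the admissible vectors.
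Let $\cU(h)$ be the time-ordered exponential of $-\int_0^1\sum_Ph_P(\tau)P\,d\tau$, with later times on the left.
We fix a constant schedule $h^0$, with Gibbs state $\omega^0$ and partition function $Z_0$, and we set
\begin{equation}
d(h)=\int_0^1\sum_P|h_P(\tau)-h^0_P|\,d\tau\,.
\end{equation}

We use two operations on schedules.
The schedule $h^{P,\tau}$ is obtained from $h$ by reversing, after time $\tau$, the sign of every term that anticommutes with $P$.
The schedule $h_{x,\sigma}$ is obtained by multiplying all the terms that act on $x$ by $\sigma\in[0,1]$.
For $P$ of weight at most $k$,
\begin{equation}\label{eq:moves}
d(h^{P,\tau})\le d(h)+2kJ\,,\qquad d(h_{x,\sigma})\le d(h)+J\,.
\end{equation}
Moving the inserted Pauli operator to the left in Duhamel's formula gives
\begin{equation}\label{eq:duh}
\frac{d}{d\sigma}\,\cU(h+\sigma v)\Big|_{\sigma=0}=-\sum_P\int_0^1v_P(\tau)\,P\,\cU(h^{P,\tau})\,d\tau\,.
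\end{equation}

We first bound the trace norm of $\cU(h)$.
Let $P\ni x$, and consider the Gibbs state of an admissible vector.
The expectation of $P$ vanishes when the terms acting on $x$ are switched off.
While they are switched on, its derivative is a Duhamel covariance between $P$ and an operator of norm at most $J$.
The expectation is therefore at most $J$ in absolute value.
Hence the logarithm of the partition function is $J$-Lipschitz for the $\ell_1$ norm on the admissible vectors.
H\"older's inequality $\|\prod_je^{-\tau_jH_j}\|_1\le\prod_j(\Tr\,e^{-H_j})^{\tau_j}$, valid for $\tau_j>0$ with $\sum_j\tau_j=1$, then yields
\begin{equation}\label{eq:holder}
\|\cU(h)\|_1\le Z_0\,e^{J\,d(h)}\,.
\end{equation}

Let $O$ be an observable and $\bar O=O-\Tr[\omega^0O]\,\Id$.
Let $\mu=1/(5kJ)$, so that $\mu\ge J$.
For a Pauli operator $Q$ of any weight we define
\begin{equation}
f(Q,h)=\frac{\Tr[\bar O\,Q\,\cU(h)]}{Z_0}\,,\qquad
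a=\sup_{Q\ne\Id,\;h}\frac{|f(Q,h)|}{e^{\mu d(h)}}\,,\qquad
b=\sup_h\frac{|f(\Id,h)|}{e^{\mu d(h)}}\,.
\end{equation}
Both suprema are finite.
Since $f(\Id,h^0)=0$, integrating \eqref{eq:duh} along the segment from $h^0$ to $h$ gives
\begin{equation}\label{eq:b}
|f(\Id,h)|\le\int_0^{d(h)}a\,e^{\mu(\ell+2kJ)}\,d\ell\,,\qquad\text{hence}\qquad b\le5\,e^{2/5}\,kJ\,a\,.
\end{equation}

Next, let $Q\ni x$.
The operator $\cU(h_{x,0})$ does not act on $x$, so $\Tr_x[Q\,\cU(h_{x,0})]=0$.
We may therefore subtract from $\bar O$ any observable that does not act on $x$, and \eqref{eq:holder} gives
\begin{equation}\label{eq:source}
|f(Q,h_{x,0})|\le\frac{\|O\|_L}{2}\,e^{J\,d(h)+J^2}\,.
\end{equation}
A product $QP$ is a Pauli operator up to a phase.
Integrating \eqref{eq:duh} along $h_{x,\sigma}$ and using \eqref{eq:moves}, we thus obtain
\begin{equation}\label{eq:switch}
|f(Q,h)-f(Q,h_{x,0})|\le J\,\max\{a,b\}\;e^{\mu d(h)+3/5}\,.
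\end{equation}
Combining \eqref{eq:b}, \eqref{eq:source} and \eqref{eq:switch} with $kJ^2\le1/36$, we get
\begin{equation}
a\le\frac{e^{J^2}}{2}\|O\|_L+\max\{e^{3/5}J,\;5e\,kJ^2\}\,a\le0.52\,\|O\|_L+0.38\,a\,,
\end{equation}
and so
\begin{equation}\label{eq:ab}
a\le\|O\|_L\,,\qquad b\le8kJ\,\|O\|_L\,.
\end{equation}

Finally,
\begin{equation}\label{eq:der}
\frac{\partial}{\partial h^0_P}\Tr[\omega^0O]=-\int_0^1f\big(P,(h^0)^{P,\tau}\big)\,d\tau\,,
\end{equation}
which is at most $e^{2/5}a\le\frac32\|O\|_L$ in absolute value.
We conclude by integrating along the segment from $H$ to $K$ and maximizing over $O$.
\end{proof}

When few terms act on each qubit, the coefficients are in turn controlled by the local distance.

\begin{thm}\label{thm:below}
Let $g\le1/(60D^2\sqrt{k})$.
For every $n$, every choice of the penalties and all $H,K\in\mathcal{F}_n(k,D,g)$,
\begin{equation}
\|\omega_H-\omega_K\|_{W_1\loc}\le\|\omega_H-\omega_K\|_{W_1}\le12\,D\,c_k\,\|\omega_H-\omega_K\|_{W_1\loc}\,.
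\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal{T}$ be the set of the terms of $H$ or $K$, and write $K-H=\sum_{P\in\mathcal{T}}v_PP$.
At most $2D$ elements of $\mathcal{T}$ act on each qubit, so
\begin{equation}
O=\sum_{P\in\mathcal{T}}\mathrm{sign}(v_P)\,P\qquad\text{satisfies}\qquad\|O\|_L\le4D\,,\quad\|O\|_\loc\le4Dc_k\,.
\end{equation}
We use the notation of the previous proof, with $J=1/(60D\sqrt{k})$ and with $h^0$ on the segment from $H$ to $K$.

Let $Q\ne\Id$ be a Pauli operator.
The trace $\Tr[Q\,\cU(h)]$ vanishes once the terms acting on a qubit of $Q$ are switched off.
By \eqref{eq:moves}, \eqref{eq:duh} and \eqref{eq:holder},
\begin{equation}\label{eq:small}
|\Tr[Q\,\cU(h)]|\le J\,Z_0\,e^{J(d(h)+3kJ)}\le2J\,Z_0\qquad\text{if }d(h)\le5kJ\,.
\end{equation}
Integrating \eqref{eq:duh} from $h^0$ to $h$ and using \eqref{eq:small}, we also get
\begin{equation}\label{eq:one}
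|\Tr\,\cU(h)-Z_0|\le6kJ^2\,Z_0\qquad\text{if }d(h)\le3kJ\,.
\end{equation}

Now fix $P\in\mathcal{T}$, a qubit $x$ with $P\ni x$, and $\tau\in[0,1]$.
Let $h=(h^0)^{P,\tau}$, so that $d(h)\le2kJ$ and $d(h_{x,0})\le3kJ$.
Only the terms of $O$ that act on $x$ contribute to $f(P,h_{x,0})$.
We apply \eqref{eq:one} to the term $P$ and \eqref{eq:small} to the others, and find
\begin{equation}
|f(P,h_{x,0})-\mathrm{sign}(v_P)|\le6kJ^2+4DJ\,.
\end{equation}
By \eqref{eq:switch} and \eqref{eq:ab}, we also have $|f(P,h)-f(P,h_{x,0})|\le4eDJ(1+8kJ)$.
Altogether,
\begin{equation}
|f(P,h)-\mathrm{sign}(v_P)|\le15\,DJ+93\,DkJ^2\le\frac12\,.
\end{equation}
Integrating \eqref{eq:der} from $H$ to $K$ gives $\Tr[O(\omega_H-\omega_K)]\ge\frac12\sum_P|v_P|$.
By Proposition \ref{prop:lipschitz},
\begin{equation}\label{eq:witness}
\|\omega_H-\omega_K\|_{W_1}\le3\,\Tr[O(\omega_H-\omega_K)]\le12\,D\,c_k\,\|\omega_H-\omega_K\|_{W_1\loc}\,.
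\end{equation}
\end{proof}

\begin{cor}\label{cor:learn}
Let $g\le1/(60D^2\sqrt{k})$, $n\ge2$ and $0<w<1$, and let $H\in\mathcal{F}_n(k,D,g)$ be unknown.
Then $O(D^23^kk\log n/w^2)$ classical shadows of $\omega_H$ determine, with probability at least $2/3$, a state within quantum $W_1$ distance $wn$ of $\omega_H$.
\end{cor}

\begin{proof}
With this many random Pauli measurements, all the Pauli expectations of weight at most $k$ are estimated within $w/(12D)$ with probability at least $2/3$ \cite{HKP}.
We output the Gibbs state of any $K\in\mathcal{F}_n(k,D,g)$ that matches the estimates within this error; $H$ itself is a valid choice.
The observable $O$ in \eqref{eq:witness} has at most $2Dn$ terms, so the distance is at most $3\cdot2Dn\cdot w/(6D)=wn$.
\end{proof}

For $D=5$, Theorem \ref{thm:below} and Corollary \ref{cor:learn} apply when $g\le1/(1500\sqrt{k})$.
For $k\ge k_0$, Theorem \ref{thm:main} rules out both conclusions when $g\ge A/\sqrt{k}$.

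\section{Bounded penalties}\label{sec:flat}
As observed in \cite{DKP}, the discriminator of the quantum Wasserstein generative adversarial network of \cite{Kiani} is constrained through the local norm with $c_k=1$.
For such penalties the separation is much stronger.
The Hamiltonians of this section contain one term that acts on an extensive number of qubits, which a local norm with bounded penalties permits.

\begin{thm}\label{thm:flat}
Let $c_\infty=\sup_kc_k<\infty$ and $M>0$.
There is $\epsilon>0$ such that, for all sufficiently large $n$:
\begin{enumerate}
\item There are Hamiltonians $H,K$ with local norm at most $M$ whose Gibbs states have the same marginal on every region of at most $\epsilon n$ qubits and satisfy
\begin{equation}
\|\omega_H-\omega_K\|_{W_1\loc}\le\frac1\epsilon\,,\qquad\|\omega_H-\omega_K\|_{W_1}\ge\epsilon\,n\,.
\end{equation}
\item Any protocol that estimates the Gibbs state of every Hamiltonian of local norm at most $M$ with quantum $W_1$ error less than $\epsilon n$, with probability at least $2/3$, uses at least $e^{\epsilon n}$ copies.
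\end{enumerate}
\end{thm}

\begin{proof}
We take $H$ as in \eqref{eq:H}, with $m=\Theta(n)$ and with $L$ so large that $\|H\|_\loc\le4gc_\infty\le M/2$.
Let $\mathcal{K}$ be the union of one cluster from each orbit of $\Gamma$.
Each good string $s$ lies in $\gamma\mathcal{K}$ for a unique codeword $\gamma=\gamma(s)$.
By Lemma \ref{lem:sym}, $\gamma(s)$ is uniform conditionally on $s$ being good.

Let $f:\Gamma\to[-1,1]$ have mean zero.
Let $\hat f$ be the observable equal to $f(\gamma(s))$ if $s$ is good and to $0$ otherwise.
With $\lambda=\min\{1/2,\,M/(8c_\infty)\}$ we define
\begin{equation}
K_f=H-\ln(1+\lambda\hat f)\,.
\end{equation}
The added term has operator norm at most $2\lambda$, so $\|K_f\|_\loc\le M$.
The Gibbs state is $\omega_f=\omega(1+\lambda\hat f)$, and $S(\omega_f\|\omega)\le\ln(1+\lambda^2)\le1$.
Let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform measure on $\Gamma$.
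Since $s$ is good with probability at least $1/2$, testing with the observable of Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:ff}
\|\omega_f-\omega_{f'}\|_{W_1}\ge\frac{\lambda\,\delta\,m}{4}\,\langle f,f-f'\rangle\,.
\end{equation}

A character of $\Gamma$ that is trivial on $\Gamma_B$ has the form $\gamma\mapsto\prod_{i\in S}\gamma_i$ with $S\subseteq B$.
There are at most $2^{0.47m}<2^r$ subsets of $[m]$ of size at most $m/10$.
Hence some character $f$ is nontrivial on $\Gamma_B$ for every $B$ with $|B|\le m/10$; in particular, it has mean zero.
If $|\Lambda|\le m/100$, Lemma \ref{lem:sym} provides a unitary $U_\gamma$ that fixes $\omega$ and $\mathcal{O}_\Lambda$ and changes the sign of $\hat f$.
Thus $(\omega_f)_\Lambda=\omega_\Lambda$, and \eqref{eq:UB} gives $\|\omega_f-\omega\|_{W_1\loc}\le100\,n/m$.
On the other hand, \eqref{eq:ff} with $f'=0$ gives $\|\omega_f-\omega\|_{W_1}\ge\lambda\delta m/4$.
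This proves the first item.

For the second item, fix a codeword $\gamma_0\ne1$.
The functions $f:\Gamma\to\{\pm1\}$ with $f(\gamma_0\gamma)=-f(\gamma)$ have mean zero and are specified by $2^{r-1}$ free signs.
By Lemma \ref{lem:fano}, at least $\exp(2^{r-4})$ of them satisfy $\langle f,f'\rangle\le1/2$ pairwise.
By \eqref{eq:ff}, their Gibbs states are at pairwise distance at least $\lambda\delta m/8$.
The same lemma shows that $\Omega(2^r)$ copies are needed.
\end{proof}

In particular, a generator can reach a cost $O(1)$ against every discriminator of unit local norm and still be at quantum $W_1$ distance $\Omega(n)$ from its target.
This can happen even when both states are Gibbs states of Hamiltonians with arbitrarily small local norm.

\section{Conclusions}\label{sec:concl}
We have shown that a small local norm does not make the two $W_1$ distances equivalent on Gibbs states when the penalties are $o(\sqrt{k})$ (Corollary \ref{cor:ball}).
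For Pauli Hamiltonians of large weight $k$ with at most five terms per qubit, the threshold lies at coefficients of order $1/\sqrt{k}$.
Below it, the equivalence of \cite{DKP} is unconditional and linear (Theorem \ref{thm:below}).
Above it, the equivalence fails and $W_1$ tomography needs $\Omega(n)$ copies (Theorem \ref{thm:main}).
For bounded penalties, $W_1$ tomography on any ball of the local norm needs exponentially many copies (Theorem \ref{thm:flat}).

Our converse is limited to Pauli Hamiltonians with a bounded number of terms per qubit.
We have not proved that penalties $c_k\ge\sqrt{k}$ imply the equivalence on a whole ball of the local norm, and we leave this question open.
Our examples live on expander graphs, and we do not know how many copies are needed on a lattice when the coefficients are of order $1/\sqrt{k}$.

\appendix

\section{Related works on Gibbs states}\label{app:rel}
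Tomography of Gibbs states in the quantum $W_1$ distance was developed in \cite{RF,ORFW} under transportation-cost inequalities or decay of correlations.
Such inequalities are proved in \cite{DR} for commuting Hamiltonians at high temperature, and contraction estimates for quantum Gibbs samplers are studied in \cite{BLMT,RF26}.
We are not aware of an earlier bound that, like Proposition \ref{prop:lipschitz}, covers all the Lipschitz observables and noncommuting terms up to strength of order $1/\sqrt{k}$.
Its proof is a recursion of Kirkwood--Salsburg type, as in the high-temperature uniqueness theorem of \cite{BR}.
The idea that the map from coefficients to expectations is close to minus the identity, which we use in Theorem \ref{thm:below}, appears in Hamiltonian learning \cite{HKT}.

For classical systems, the scale $1/\sqrt{k}$ governs the complex zeros of the partition function \cite{Barvinok}.
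The quantum phase transition at this scale is constructed in \cite[Theorem 38]{PZC}.
Hastings and Schmidhuber \cite{HS} study redundancy-free Hamiltonians, for which the inverse square root of the degree is also a relevant scale; the terms of \eqref{eq:H} likewise satisfy no product relation.

Our construction borrows several known ideas.
The graph is a variant of the consistency graph of \cite{FGLSS}, with a path added at each bit to exclude fractional solutions.
The twins play the role of the rows and columns of the Bacon--Shor code \cite{Bacon}.
The maximum of $\sum_v\nu_va_v^2$ is a weighted commutation index, whose connection with annealed free energies is explored in \cite{ACKK}.
The clustering of approximate codewords is a standard consequence of expansion, used for instance in \cite{ABN}.

\section{Auxiliary lemmas}\label{app:lem}

\begin{lem}\label{lem:path}
Let $\psi$ be a unit vector, let $A_1,A_2,\ldots$ be Pauli operators, and let $a_j=|\langle\psi|A_j|\psi\rangle|$.
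\begin{enumerate}
\item If the operators anticommute pairwise, then $\sum_ja_j^2\le1$.
\item Let $A_1,\ldots,A_4$ anticommute when their indices are consecutive and commute otherwise, and let $d=\sum_{j=1}^3(1-a_j^2-a_{j+1}^2)$.
Then the distance of $(a_2,a_3)$ from the set $\{(1,0),(0,1)\}$ is bounded by a universal function of $d$ that vanishes as $d\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b_j=\langle\psi|A_j|\psi\rangle$ and $\psi_j=b_jA_j\psi$.
For any pairwise anticommuting set we have $(\sum_jb_jA_j)^2=\sum_ja_j^2\,\Id$, and hence
\begin{equation}\label{eq:clique}
\Big\|\sum_j\psi_j-\psi\Big\|^2=1-\sum_ja_j^2\,.
\end{equation}
This proves the first item.

For the second, \eqref{eq:clique} applied to the pairs $\{1,2\}$ and $\{2,3\}$ gives $\|\psi_1-\psi_3\|\le2\sqrt{d}$.
Since $A_4$ commutes with $A_1$ and anticommutes with $A_3$,
\begin{equation}
(a_1^2+a_3^2)\,a_4=\big|\langle\psi_1|A_4|\psi_1\rangle-\langle\psi_3|A_4|\psi_3\rangle\big|\le2\,\|\psi_1-\psi_3\|\le4\sqrt{d}\,.
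\end{equation}
Using $1-a_3^2\le a_4^2+d$, we get $a_3^4(1-a_3^2)\le17d$, so $a_3$ is close to $0$ or to $1$.
Finally, $1-d\le a_2^2+a_3^2\le1$.
\end{proof}

\begin{lem}\label{lem:fano}
\leavevmode
\begin{enumerate}
\item The cube $\{\pm1\}^p$ contains at least $e^{p/8}$ strings with pairwise inner products at most $p/2$.
\item Let $\rho_1,\ldots,\rho_R$ be states at pairwise quantum $W_1$ distance at least $2\ell$, with $S(\rho_j\|\omega)\le1$ for some state $\omega$.
A protocol that estimates each of them with error less than $\ell$, with probability at least $2/3$, uses $N\ge\frac23\ln R-\ln2$ copies.
\end{enumerate}
\end{lem}

\begin{proof}
By Hoeffding's inequality, each string has inner product larger than $p/2$ with at most a fraction $e^{-p/8}$ of the cube.
A greedy choice proves the first item.

For the second, draw $j$ uniformly from $[R]$.
A successful estimate identifies $j$, so Fano's inequality shows that the mutual information between $j$ and the output is at least $\frac23\ln R-\ln2$.
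By Holevo's bound, this information is at most $\frac1R\sum_jS(\rho_j^{\otimes N}\|\omega^{\otimes N})\le N$.
\end{proof}

\end{document}
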